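\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Reg}{\mathsf{Reg}}
\DeclareMathOperator{\Rate}{\mathsf{Rate}}
\DeclareMathOperator{\AppLoss}{\mathsf{AppLoss}}
\DeclareMathOperator{\Id}{Id}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\title{Rate-Preserving Reductions for Blackwell Approachability\\
via a Slack Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dann, Mansour, Mohri, Schneider and Sivan (2024) introduced improper
$\phi$-regret minimization. Their main theorem states that Blackwell
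approachability reduces to this problem with no change in the optimal rate.
They argue through the tensor product of the constraint set and the action
set.

We give a simpler proof. The learner appends a slack variable to its action,
and each benchmark overwrites that variable. Regret then equals
approachability loss plus total slack, which gives both directions of the
reduction. The benchmarks also have the fixed points that the definition of
improper $\phi$-regret requires, and that the tensor construction generally
lacks.

Independently of this argument, we give proofs of a few lines each for three
companion results: the classical reduction loses the rate, two conditions
characterize linear equivalence to external regret, and some improper
instances are not linearly equivalent to any proper one.
\end{abstract}

\section{Introduction}

In the approachability problem of \citet{Blackwell1956}, a player in a
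repeated game with vector payoffs tries to steer the average payoff toward a
convex target. In regret minimization, a learner tries to do nearly as well
as every benchmark in a given family. \citet{ABH2011} showed how to turn an
algorithm for either task into an algorithm for the other.

\citet{DMMSS2024} asked whether such a translation can keep the optimal rate
of convergence. They found that the classical one does not, and their main
theorem (their Theorem~4) names a target problem for which it can be
done.\footnote{All numbering and all comparisons refer to the arXiv version
of June 2024.} The target is \emph{improper $\phi$-regret minimization}. Its
benchmarks are affine maps that may leave the action set, provided that each
has a fixed point inside it. The purpose of this note is to derive that
theorem from a single identity.

\subsection{Our results}

In an approachable instance, each constraint $u$ has an action $p$ with
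$u(p,\ell)\le 0$ for every loss $\ell$. At a fixed point of a benchmark, the
regret against that benchmark is \emph{equal} to zero for every loss. So the
task is to turn an inequality into an equality, and a slack variable does
this.

Along with $p$, let the learner announce a nonnegative affine function $s$
of the loss, and pay $s(\ell)$. To the constraint $u$ we attach the benchmark
\[
\phi_u(p,s)=\bigl(p,\,-u(p,\cdot)\bigr).
\]
The regret against $\phi_u$ in one round is $u(p,\ell)+s(\ell)$. Slack never
helps the learner, and zero slack gives back the original game. Moreover,
$\phi_u$ fixes the action $(p,-u(p,\cdot))$ whenever $u(p,\cdot)\le0$. The
proof of the main theorem (Theorem~\ref{thm:main}) consists of these
observations. It compares with the earlier proof as follows.

\begin{itemize}
\item It needs no tensor product, and so no extension of maps from rank-one
tensors. With actions in $\R^m$ and losses in $\R^n$, the target has
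dimension $m+n+1$, whatever the constraints are. The dimension of the tensor
construction can be of order $m^2n$.
\item The two translations of algorithms are to append zeros and to delete
coordinates.
\item It verifies that the target is an improper $\phi$-regret instance. The
earlier proof omits this step, and its nonidentity benchmarks have no fixed
points when the action set is a simplex (Section~\ref{sec:exact}).
\end{itemize}

Two points in the original statement need care. The instance must be
approachable for the fixed points to exist. Also, tightness has to mean that
guarantees transfer without loss in both directions, which is how Dann et
al.\ announce the theorem. Their formal definition asks in addition that
even arbitrarily bad algorithms be matched exactly, and under that reading
the statement is false. Proposition~\ref{prop:exact} proves both points. It
also gives exact matching for every value that an approachability algorithm
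can attain.

Theorems~\ref{thm:classical}, \ref{thm:external} and~\ref{thm:proper} give
short proofs of three other results of the same paper. The main theorem uses
none of them.

\subsection{An illustrative example}

A forecaster predicts $p_t\in[0,1]$, sees $\ell_t\in[0,1]$, and wants a small
total bias $|\sum_t(p_t-\ell_t)|$. The constraints are
$u_a(p,\ell)=a(p-\ell)$ for $|a|\le1$. When $a\ne0$, no prediction makes
$u_a(p,\cdot)$ vanish identically. Hence $u_a$ itself is not the regret
against any map with a fixed point.

With slack, the benchmark for $u_a$ replaces $s$ by the function
$\ell\mapsto a(\ell-p)$. This function is nonnegative if $a\ge0$ and $p=0$,
or if $a\le0$ and $p=1$. So every benchmark now has a fixed point. The
forecaster never has to play these points, and with $s=0$ its regret is
exactly its bias.

\subsection{Prior work}

\paragraph{Reductions for approachability.}
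The closest work is that of \citet{DMMSS2024}, to whom the model and the
statements reproved here are due. Our identity~\eqref{eq:identity} has an
ancestor in the reduction of \citet{ABH2011}. That reduction selects a
constraint $u_t$ and an action with $u_t(p_t,\cdot)\le0$, a step that goes
back to \citet{Blackwell1956}. As presented by Dann et al.\ (their
Theorem~2), its regret exceeds the approachability loss by
$-\sum_t u_t(p_t,\ell_t)$. We use the slack variable of linear programming to
make this excess a choice of the learner, who can then set it to zero.
\citet{Shimkin2016}, \citet{Kwon2021} and \citet{DMMSS2023} refine the
classical reduction. \citet{LHJT2026} relate approachability to gradient
equilibrium by reductions that preserve the order of an oracle's error.

\paragraph{$\Phi$-regret and fixed points.}
\citet{GGM2008} minimize $\Phi$-regret by learning over the benchmarks and
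playing fixed points. On our target instance, their method reproduces the
reduction of \citet{ABH2011}. Maps that have a fixed point in the action set
without preserving it also appear in the work of \citet{DFFPS2025} on linear
swap regret.

\section{Model and Preliminaries}

All action, loss, constraint and benchmark sets are nonempty compact convex
subsets of finite-dimensional spaces.\footnote{Dann et al.\ write
``bounded''. Closedness is implicit in their use of maxima, of minimax
actions and of Brouwer's theorem.} An \emph{algorithm} for horizon $T$
chooses each action $p_t$ as a function of the earlier losses
$\ell_1,\dots,\ell_{t-1}$.

The main proof uses one outside result, the minimax theorem
\citep[see][]{Sion1958}: if $X$ and $Y$ are nonempty compact convex subsets
of Euclidean spaces and $f$ is bi-affine, then
$\min_{x\in X}\max_{y\in Y}f(x,y)=\max_{y\in Y}\min_{x\in X}f(x,y)$.

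\subsection{Approachability}

An \emph{approachability instance} $\cI=(\cP,\cL,\cU)$ consists of actions
$\cP\subset\R^m$, losses $\cL\subset\R^n$, and a set $\cU$ of bi-affine
functions $\R^m\times\R^n\to\R$, called constraints. The value of a play is
\[
\AppLoss=\max_{u\in\cU}\sum_{t=1}^T u(p_t,\ell_t).
\]
The instance is \emph{approachable} if every $\ell\in\cL$ has a response
$p\in\cP$ with $\max_{u\in\cU}u(p,\ell)\le0$.

\subsection{Regret minimization}

A \emph{regret minimization instance} $(\cP,\cL,\Phi)$ of dimension $d$
consists of sets $\cP,\cL\subset\R^d$ and a set $\Phi$ of affine maps
$\cP\to\R^d$, called benchmarks. The value of a play is
\[
\Reg=\max_{\phi\in\Phi}\sum_{t=1}^T\langle p_t-\phi(p_t),\ell_t\rangle .
\]
The instance is an \emph{external regret} instance if every benchmark is
constant with value in $\cP$. It is a \emph{proper $\phi$-regret} instance if
every benchmark maps $\cP$ into $\cP$. It is an \emph{improper $\phi$-regret}
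instance if every benchmark has a fixed point in $\cP$.

\subsection{Reductions between learning problems}

Write $\AppLoss_T(\cA)$ or $\Reg_T(\cA)$ for the supremum of the value of an
algorithm $\cA$ over all loss sequences. If $V_T$ is the infimum of this
quantity over algorithms, set $\Rate=\liminf_{T}V_T/\sqrt T$.

A \emph{tight reduction} between an approachability instance $\cI$ and a
regret minimization instance $\cI'$ consists of two constructions, for every
$T$:
\begin{enumerate}
\item[(i)] from any algorithm $\cA$ for $\cI$, an algorithm $\cA'$ for $\cI'$
with $\Reg_T(\cA')=\AppLoss_T(\cA)$;
\item[(ii)] from any algorithm $\cA'$ for $\cI'$, an algorithm $\cA$ for
$\cI$ with $\AppLoss_T(\cA)\le\Reg_T(\cA')$.
\end{enumerate}
The two instances then admit exactly the same guarantees at every horizon. In
particular they have the same $V_T$ and the same rate. This gives tightness
as Dann et al.\ use it in their Sections~1.1 and~4.2. Their Section~2.3
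writes an equality in~(ii), and we treat that version in
Section~\ref{sec:exact}.

The \emph{classical reduction} of \citet{ABH2011}, in the form given by Dann
et al., sends an instance with bilinear constraints to an external regret
instance. The new action set is $\cU$, the new loss set is
$\conv\{-p\otimes\ell: p\in\cP,\ \ell\in\cL\}$, the pairing is
$\langle u,p\otimes\ell\rangle=u(p,\ell)$, and the benchmarks are all the
constant maps into $\cU$.

\section{From approachability to improper regret minimization}

\subsection{A one-dimensional gap for the classical reduction}

We first recall why a different reduction is needed (Theorem~3 of Dann et
al.). As in their example, the learner has an action that switches off all
the constraints. One dimension is enough.

\begin{theorem}\label{thm:classical}
The classical reduction sends some instance of rate $0$ to an instance of
positive rate.
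\end{theorem}
\begin{proof}
Take $\cP=[0,1]$, $\cL=[-1,1]$ and the constraints $ap\ell$ for $|a|\le1$.
Then $\AppLoss=|\sum_t p_t\ell_t|$, which is zero if every $p_t=0$. In the
target instance, the action set and the loss set are both $[-1,1]$. Against
independent uniform signs $y_t$, every algorithm has expected loss $0$, while
the best constant action has loss $-|\sum_t y_t|$. Hence
$V_T\ge\mathbb E|\sum_t y_t|=(\sqrt{2/\pi}+o(1))\sqrt T$.
\end{proof}

\subsection{A tight reduction by a slack variable}

\begin{theorem}[Main theorem]\label{thm:main}
Every approachability instance $\cI=(\cP,\cL,\cU)$ has a tight reduction to a
regret minimization instance $\cI'$ of dimension $m+n+1$. If $\cI$ is
approachable, then $\cI'$ is an improper $\phi$-regret instance.
\end{theorem}

\begin{proof}
Put $\hat\ell=(\ell,1)$ and write
$u(p,\ell)=\langle g_u(p),\hat\ell\rangle$. The coefficient vector
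$g_u(p)\in\R^{n+1}$ is affine in $p$ and linear in $u$. Let $B$ bound its
norm on $\cU\times\cP$, and let
\[
\cS=\{s\in\R^{n+1}:\ \|s\|\le B,\ \ \langle s,\hat\ell\rangle\ge0
\text{ for all }\ell\in\cL\}.
\]
Define $\cI'$ by the compact convex sets
\[
\cP'=\cP\times\cS,\qquad
\cL'=\{(0,\hat\ell):\ell\in\cL\},\qquad
\Phi'=\{\phi_u:u\in\cU\},\quad\text{where }\ \phi_u(p,s)=(p,-g_u(p)).
\]
We identify $\cL'$ with $\cL$. Since $(p,s)-\phi_u(p,s)=(0,\,g_u(p)+s)$,
every play satisfies
\begin{equation}\label{eq:identity}
\Reg=\AppLoss+\sum_{t=1}^T\langle s_t,\hat\ell_t\rangle .
\end{equation}
The last sum vanishes when every $s_t=0$, so appending zero slacks
gives~(i). It is always nonnegative, so deleting the slacks gives~(ii).

Now let $\cI$ be approachable and fix $u\in\cU$. The minimax theorem gives
$\min_p\max_\ell u(p,\ell)=\max_\ell\min_p u(p,\ell)\le0$. For a minimizer
$p$ on the left we therefore have $-g_u(p)\in\cS$, and $(p,-g_u(p))\in\cP'$
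is a fixed point of $\phi_u$.
\end{proof}

\subsection{Exact matching and the original construction}\label{sec:exact}

The following proposition compares Theorem~\ref{thm:main} with the most
literal reading of the original statement. Let $M$ be the maximum of
$u(p,\ell)$ over $\cU\times\cP\times\cL$. No algorithm for $\cI$ has loss
above $MT$, so equality in~(ii) is possible only when $\Reg_T(\cA')\le MT$.
It can be achieved in all such cases.

\begin{proposition}\label{prop:exact}
\leavevmode
\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:main}, every algorithm $\cA'$ for $\cI'$
yields an algorithm $\cA$ for $\cI$ with
$\AppLoss_T(\cA)=\min\{\Reg_T(\cA'),\,MT\}$.
\item[(b)] If the target is not required to have fixed points, every instance
has a tight reduction with equality in~(ii) for all algorithms.
\item[(c)] Some approachable instance has no tight reduction to an improper
$\phi$-regret instance with equality in~(ii) for all algorithms.
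\item[(d)] An instance that is not approachable has no tight reduction to an
improper $\phi$-regret instance.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $M$ be attained at the action $p^*$. When $\cA'$ plays $(p_t,s_t)$,
let $\cA^\lambda$ play $(1-\lambda)p_t+\lambda p^*$, for $\lambda\in[0,1]$.
Then $\AppLoss_T(\cA^\lambda)$ is a supremum of affine functions of $\lambda$
with uniformly bounded slopes, so it is continuous. It is at most
$\min\{\Reg_T(\cA'),MT\}$ at $\lambda=0$, and it equals $MT$ at $\lambda=1$.
Apply the intermediate value theorem.

(b) Replace $\cS$ by $\{0\}$. Then \eqref{eq:identity} reads
$\Reg=\AppLoss$ on every play.

(c) Let $\cU$ consist of the constant function $-1$. Every algorithm has loss
$-T$. In any improper instance, the algorithm that always plays a fixed point
of one chosen benchmark has regret at least $0$.

(d) By compactness, some $\ell$ has $\delta=\min_p\max_u u(p,\ell)>0$.
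Repeating this loss forces $\AppLoss=T\max_u u(\bar p,\ell)\ge\delta T$, where
$\bar p$ is the average action. On the other hand, every improper instance
admits regret $O(\sqrt T)$, by the method of \citet{GGM2008}. Run online
gradient descent over $\Phi$ with the linear losses
$\phi\mapsto\langle\phi(p_t),\ell_t\rangle$, and play a fixed point $p_t$ of
the current iterate. The regret of this play equals the external regret of
gradient descent. That is $O(\sqrt T)$ for linear losses with bounded
gradients on a compact convex set \citep{Zinkevich2003}.
\end{proof}

The original argument corresponds to part~(b). It uses the action set
$\conv\{u'\otimes p: u'\in\cU,\ p\in\cP\}$ and the benchmarks
$u'\otimes p\mapsto(u'+u)\otimes p$. Such a benchmark moves a convex
combination $\sum_i\lambda_i\,u_i\otimes p_i$ by the vector
$u\otimes\sum_i\lambda_ip_i$. If $u\ne0$ and $0\notin\cP$, this vector is
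never zero, so the benchmark has no fixed point in the action set.

\section{Linear reductions between regret minimization problems}

Dann et al.\ go on to ask when an improper instance can be rewritten in a
more familiar form. Among the data of a \emph{linear equivalence} between
$(\cP,\cL,\Phi)$ and $(\cP',\cL',\Phi')$ are a bijection
$\phi\mapsto\phi'$ and affine maps $\pi:\cP'\to\cP$ and
$\sigma:\cL\to\cL'$ such that
\begin{equation}\label{eq:linear}
\langle\pi(x)-\phi(\pi(x)),\ell\rangle=\langle x-\phi'(x),\sigma(\ell)\rangle
\qquad\text{for all }x\in\cP',\ \ell\in\cL,\ \phi\in\Phi .
\end{equation}
Their definition also requires similar maps in the opposite direction. From
the end of their Section~4.2.1 onward, they restrict attention to the
following \emph{normal form}. For an invertible matrix $S$, one takes
$\cP'=\cP$, $\cL'=(S^\top)^{-1}\cL$ and $\phi'(p)=p+S(\phi(p)-p)$.

\subsection{Reductions to external regret}

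The next statement is their Theorem~6. We use the same choice of $S$, written
without a basis.

\begin{theorem}\label{thm:external}
An improper instance $(\cP,\cL,\Phi)$ is equivalent in normal form to an
external regret instance if and only if (1) each benchmark has exactly one
fixed point in the affine hull of $\cP$, and (2) any two benchmarks differ by
a constant on $\cP$.
\end{theorem}
\begin{proof}
Let $W$ be the linear span of $\cP-\cP$, and let $p_\phi\in\cP$ be a fixed
point of $\phi$. Then $p-\phi(p)=D_\phi(p-p_\phi)$ for a linear map
$D_\phi:W\to\R^d$. Condition~(1) says that each $D_\phi$ is injective, and
condition~(2) says that all the $D_\phi$ coincide. Now
\[
\phi'(p)=p_\phi+(\Id-SD_\phi)(p-p_\phi).
\]
So $\phi'$ is constant on $\cP$, necessarily with value $p_\phi$, exactly
when $SD_\phi=\Id$ on $W$. If one invertible $S$ satisfies this for all
$\phi$, then every $D_\phi$ is the injective map $S^{-1}|_W$. Conversely, if
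every $D_\phi$ is the same injective map $D$, extend $D^{-1}:D(W)\to W$ to an
invertible map $S$ of $\R^d$.
\end{proof}

\subsection{An instance with no linear reduction to proper $\phi$-regret}

Dann et al.\ give two examples in $\R^3$, one found by computer search, that
have no proper equivalent in normal form. The planar example below excludes
every linear equivalence, with a target of any dimension. The proof adapts
their observation that two opposite displacements of an extreme point cannot
both stay in a convex set (their Lemma~5).

Identify $\R^2$ with $\mathbb C$. Let $\cP=\cL$ be the closed unit disc, and
let $\Phi$ consist of the maps
\[
\phi_v(p)=p+v-\bar v\,p,\qquad |v|\le1 .
\]
This set is compact and convex, because $\phi_v$ is real-affine in $v$. The
map $\phi_0$ is the identity, and for $v\ne0$ the map $\phi_v$ fixes
$v/\bar v\in\cP$. So this is an improper $\phi$-regret instance.

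\begin{theorem}\label{thm:proper}
This instance is not linearly equivalent to any proper $\phi$-regret
instance.
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:linear} holds with a proper target. Put
$z(x)=\langle x,\sigma(1)\rangle+i\langle x,\sigma(i)\rangle$. Taking
$\ell=1$ and $\ell=i$ in \eqref{eq:linear} gives
\[
z(\phi'_{\pm v}(x))=z(x)\pm\bigl(v-\bar v\,\pi(x)\bigr).
\]
Choose $x\in\cP'$ to maximize $|z(x)|$. Both points $\phi'_{\pm v}(x)$ lie in
$\cP'$, so the parallelogram law forces $v=\bar v\,\pi(x)$. For $v=1$ this
gives $\pi(x)=1$, and for $v=i$ it gives $\pi(x)=-1$, a contradiction.
\end{proof}

\section{Conclusion}

Approachability guarantees that each constraint can be made nonpositive.
Improper $\phi$-regret asks that each can be made identically zero. A slack
variable converts the first condition into the second, and since it adds only
dominated actions, the optimal guarantee is unchanged at every horizon. The
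same identity shows where the classical reduction loses. It always plays a
fixed point, and so it is charged for slack that the learner is free to
decline.

\end{document}
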